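# Shortest Confidence Intervals after Variable Selection for Linear Regression Imputation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that missing survey values are imputed from a Gaussian linear model in which at most $s$ of $p$ coefficients are nonzero. We determine, with the exact constant, the length of the shortest equal-tailed confidence interval that is valid uniformly over these coefficients, as $s\to\infty$. We also determine the exact trade-off between the worst-case bias and variance of imputed estimators. The parameter set is not convex, yet both answers are given by one convex program, and both are attained by a nonlinear estimator that is uniformly asymptotically normal. The covariates may be short-range dependent, their number may be proportional to the sample size, and no condition is placed on the size of the coefficients. The results cover the critical regime $s\asymp\sqrt p$, where the optimal length can lie strictly between those of the true and the full model. For uncorrelated covariates, the program reduces to a calibration problem with a universal penalty.

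## 1. Introduction

Item nonresponse is usually treated by imputation, and the statistician must then decide which covariates to use. Omitting a covariate related to both the survey variable and the response indicator creates bias. Including one that is related to response alone inflates the variance. An, Dagdoug and Haziza (2026) study this trade-off for linear regression imputation. With the dimension and the coefficients fixed, they show that a consistent criterion such as BIC yields intervals as short as those based on the true model.

Such guarantees are pointwise, and can fail when some coefficients are comparable to their standard errors (Leeb and Pötscher, 2005). The question behind them therefore remains. If at most $s$ covariates matter, how short can an interval be while remaining valid for all such coefficients, and which estimator should it use?

Over convex parameter sets, this kind of question has an exact answer based on affine estimators (Donoho, 1994; Low, 1995; Armstrong and Kolesár, 2018). That theory gives nothing here, since the sparse vectors have convex hull $\mathbb R^p$. For sparse or other nonconvex sets, the minimax risk of a linear functional is known up to constants or logarithms (Cai and Low, 2004; Collier, Comminges and Tsybakov, 2017; Juditsky and Nemirovski, 2020; Xie and Huang, 2025, 2026). In imputation, however, the true and the full model typically differ only by a constant factor, so rates cannot distinguish them. Janková and van de Geer (2018) and van de Geer (2019) obtain exact variances, but for estimators with negligible bias and under sparsity conditions on a least favorable direction. To our knowledge, the optimal length was unknown in the critical regime even for the sum of sparse normal means.

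We make three contributions. First, we bound the bias–variance frontier from below by a convex program, for every design matrix of full rank. Second, we attain this bound for a broad class of correlated designs. Third, we show that the resulting interval is asymptotically the shortest among all uniformly valid equal-tailed intervals, however they are constructed.

The program is of the type introduced by Barankin (1949) and studied in sparse models, with prescribed bias, by Jung et al. (2014). Polyanskiy and Wu (2019) use a related duality between additive estimators and mixtures to obtain rates. Ingster and Suslina (2003) obtain sharp detection limits from extremal problems over priors.

Section 2 gives the setup, and Section 3 determines the frontier. Section 4 treats confidence intervals, Section 5 works out an example, and Section 6 discusses limitations. Proofs are in the Appendix.

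## 2. Preliminaries

### 2.1. The setup

A sample $S$ of size $n$ is drawn from a population $U$ of size $N$, with inclusion probabilities $\pi_k$. Put $d_k=1/(N\pi_k)$. The complete-data estimator of the population mean $\mu$ is $\widehat\mu_\pi=\sum_S d_ky_k$. The covariates $\mathbf x_k\in\mathbb R^p$ are observed on $S$, whereas $y_k$ is observed only on the set $S_r$ of $n_r$ respondents. Let $S_m=S\setminus S_r$.

Sampling is non-informative and the data are missing at random. We condition throughout on the covariates, the sample and the response indicators, and assume
$$y_k=\mathbf x_k^\top\beta+\epsilon_k,\qquad \epsilon_k\overset{iid}{\sim}\mathcal N(0,\sigma^2),\qquad \|\beta\|_0\le s,$$
where $\|\cdot\|_0$ counts nonzero entries. The variance $\sigma^2$ is known, except in Proposition 2.

Let $\mathbf X_r$ be the respondents' design matrix, of rank $p$, and define
$$X=\frac{\mathbf X_r}{\sqrt n},\quad \Sigma=X^\top X,\quad \theta=\frac{\sqrt n\,\beta}{\sigma},\quad a=\sum_{S_m}d_k\mathbf x_k,\quad v_0=n\sum_{S_m}d_k^2 .$$
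The data are $Z=(y_k/\sigma)_{k\in S_r}=X\theta+\xi$, with $\xi$ standard normal and $\theta\in\Theta_s=\{\theta:\|\theta\|_0\le s\}$. Every estimator can be written as $\widehat\mu=\sum_{S_r}d_ky_k+\sigma T(Z)/\sqrt n$, and can be realized by imputation. Then
$$\frac{\sqrt n}{\sigma}(\widehat\mu-\widehat\mu_\pi)=T-a^\top\theta+\sqrt{v_0}\,\xi_0,\tag{1}$$
where $\xi_0$ is standard normal and independent of $Z$. The second moment of (1) is the imputation loss of An et al. (2026), multiplied by $n/\sigma^2$.

Least squares imputation on a model $\alpha$ gives a statistic $T$ with variance $V(\alpha)=a_\alpha^\top\Sigma_{\alpha\alpha}^{-1}a_\alpha$. For the full model this is $V_F=a^\top\Sigma^{-1}a$.

**Remark 1.** As in that loss, our target is $\widehat\mu_\pi$, because the sampling error $\widehat\mu_\pi-\mu$ does not depend on the imputation. If the covariates are known on all of $U$, replacing $S_m$ by $U\setminus S_r$ and $d_k$ by $1/N$ makes every result below a statement about $\mu$ itself.

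### 2.2. Assumptions

All quantities may depend on $n$, except for a constant $\kappa\ge1$.

**(A1)** $s\to\infty$ and $s\le p$. The eigenvalues of $\Sigma$ and the number $v_0$ lie in $[1/\kappa,\kappa]$, and $\|a\|\le\kappa$.

**(A2)** $\Sigma=\Sigma^\circ+E$, where:

1. $\Sigma^\circ$ is symmetric with eigenvalues in $[1/\kappa,\kappa]$. For every $\varepsilon>0$ there is an $r$, not depending on $n$, such that $\Sigma^\circ$ is within $\varepsilon$ in operator norm of a symmetric matrix of bandwidth $r$.
2. $\gamma:=\max_{|J|,|J'|\le s}\|E_{JJ'}\|_{op}=o\{(\log p)^{-3/2}\}$.

The first condition allows autoregressive dependence and correlated groups of bounded size. The second allows for sampling noise in $\Sigma$, which need not be small in operator norm.

**Remark 2.** Consider i.i.d. sub-Gaussian covariate vectors, simple random sampling, and a response rate bounded away from 0 and 1. Include an intercept, and center the other covariates at their respondent means. Suppose that their covariance matrix among respondents satisfies (A2.1).

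Concentration of sample covariance matrices (Vershynin, 2018, Theorem 4.6.1) and a union bound give $\gamma=O_{\mathbb P}(\sqrt{s\log p/n})$. The Cauchy–Schwarz inequality gives $\|a\|=O_{\mathbb P}(1)$. Hence, for $s\to\infty$, the assumptions hold with probability tending to one when $p/n$ is below a small constant and $s\log^4p=o(n)$. This includes $s\asymp\sqrt p$ with $p\asymp n$.

## 3. Asymptotically optimal imputation

### 3.1. A convex program

For a bias budget $b\ge0$, define
$$v(b)=\min\Big\{\mathbb E_0T^2:\ |\mathbb E_uT-a^\top u|\le \frac bs\|u\|_0\ \text{ whenever }0<\|u\|_0\le\sqrt s\Big\}.\tag{2}$$
The objective is quadratic and is evaluated only at $\theta=0$. The constraints are linear and involve only vectors much sparser than those of $\Theta_s$.

Let $\nu$ be a finitely supported signed measure on $\mathbb R^p$ that is odd, meaning $\nu\{-u\}=-\nu\{u\}$. Put
$$h_\nu=\int u\,d\nu,\qquad |\nu|_0=\int\|u\|_0\,d|\nu|,\qquad G_\nu(\xi)=\int e^{\xi^\top Xu-u^\top\Sigma u/2}\,d\nu(u).$$
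Then $\mathbb EG_\nu=0$ and $\|G_\nu\|^2:=\mathbb EG_\nu^2=\iint\sinh(u^\top\Sigma u')\,d\nu(u)\,d\nu(u')$.

**Proposition 1.** *The function $v$ is convex, nonincreasing and at most $V_F$. The minimizer in (2) is an odd function of $X^\top Z$, and*
$$\sqrt{v(b)}=\sup\Big\{a^\top h_\nu-\frac bs|\nu|_0:\ \|G_\nu\|\le1\Big\},\tag{3}$$
*where $\nu$ is supported on the vectors appearing in (2). The same holds if these vectors are restricted to any symmetric subset.*

### 3.2. The bias–variance frontier

The lower bound needs neither (A1) nor (A2).

**Theorem 1.** *There is a universal sequence $\varepsilon_s\to0$ with the following property for all large $s$. If $\sup_{\Theta_s}|\mathbb E_\theta T-a^\top\theta|\le b$, then*
$$\sup_{\Theta_s}\mathbb V_\theta(T)\ge v\{(1+\varepsilon_s)b\}.$$

The next result shows that the bound is attained.

**Theorem 2.** *Assume (A1)–(A2), and let $b$ stay in a compact subset of $(0,\infty)$. There is an imputed estimator $\widehat\mu_b$ such that, uniformly over $\theta\in\Theta_s$,*
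$$\frac{\sqrt n}{\sigma}(\widehat\mu_b-\widehat\mu_\pi)=\mathrm{Bias}(\theta)+\Xi+o_{L^2}(1),\qquad|\mathrm{Bias}(\theta)|\le\{b+o(1)\}\frac{\|\theta\|_0}{s}.$$
*Here $\mathrm{Bias}(\theta)$ is the expectation of the left side. The variable $\Xi$ is centered, has variance $v_0+v(b)+o(1)$, and has a law free of $\theta$. This law is within $o(1)$ of $\mathcal N(0,v_0+v(b))$ in total variation.*

Thus $v$ is the exact asymptotic frontier. The theorem assumes no minimal signal strength, so it applies when the true model cannot be identified.

A mean squared error dominates both the squared bias and the variance. Theorems 1 and 2 therefore also place the minimax imputation loss, up to $o(1)$, between $v_0+\frac12\inf_b\{b^2+v(b)\}$ and $v_0+\inf_b\{b^2+v(b)\}$.

### 3.3. Uncorrelated covariates

Define the universal function
$$\Psi(x)=\inf\Big\{\sum_{k\ge3}\frac{B^{(k)}(0)^2}{k!}:\ B\text{ odd and entire},\ B(\mathbb R)\subset[-1,1],\ B'(0)=x\Big\}.$$
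It is even and convex. The choice $B(u)=\sin(xu)$ gives $\Psi(x)\le\sinh(x^2)-x^2$.

**Theorem 3.** *Under the conditions of Theorem 2 with $\Sigma^\circ=I$,*
$$v(b)=\inf_{x\in\mathbb R^p}\Big\{\Big(a-\frac bsx\Big)^{\!\top}\Sigma^{-1}\Big(a-\frac bsx\Big)+\frac{b^2}{s^2}\sum_{j=1}^p\Psi(x_j)\Big\}+o(1).\tag{4}$$

The first term is the variance of a calibration estimator that leaves an imbalance $bx_j/s$ on covariate $j$. On its own, this imbalance would cause unbounded bias. A nonlinear correction caps the bias at $b/s$ per active covariate, and $\Psi$ measures the smallest variance of such a correction.

## 4. A methodology for asymptotically optimal confidence intervals

Fix $\tau\in(0,1/2)$ and let $z=\Phi^{-1}(1-\tau)$. Call a sequence of intervals $[\widehat\mu_-,\widehat\mu_+]$ *uniformly valid* if
$$\limsup_{n}\ \sup_{\theta\in\Theta_s}\ \max\{\mathbb P_\theta(\widehat\mu_\pi<\widehat\mu_-),\ \mathbb P_\theta(\widehat\mu_\pi>\widehat\mu_+)\}\le\tau .$$
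Define
$$H=\inf_{b>0}\Big\{b+z\sqrt{v_0+v(b)}\Big\}.\tag{5}$$

> **Algorithm 1.**
> 1. From the covariates, the weights and the response indicators, obtain $v$ and choose $b$ nearly minimizing (5).
> 2. Compute $\widehat\mu_b$, as constructed in Appendix B.3.
> 3. Report $\widehat\mu_b\pm\sigma n^{-1/2}\{b+z\sqrt{v_0+v(b)}\}$.

**Theorem 4.** *Assume (A1)–(A2).*

*(i) For a suitable sequence $b$, Algorithm 1 gives uniformly valid intervals of half-length $\sigma n^{-1/2}\{H+o(1)\}$.*

*(ii) Consider any uniformly valid sequence of intervals. Suppose that its half-length is at most $\sigma n^{-1/2}\ell_n$, for nonrandom $\ell_n$, with probability tending to one uniformly over $\Theta_s$. Then $\liminf_n(\ell_n-H)\ge0$.*

Part (ii) imposes neither asymptotic normality nor unbiasedness. It covers every selection criterion, model average and resampling scheme.

**Proposition 2.** *If in addition $n_r\ge3p$ and $s\log p=o(n_r)$, there are uniformly valid intervals of half-length $\sigma n^{-1/2}\{H+o_{\mathbb P}(1)\}$ that do not use $\sigma$.*

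## 5. An example in the critical regime

Let $\Sigma=I$ and $a=(a_1,A/\sqrt p,\dots,A/\sqrt p)$, with $a_1$, $v_0$ and $A>0$ fixed. The first covariate is the intercept, and each of the others is slightly unbalanced between respondents and nonrespondents. Let $s/\sqrt p\to\lambda\in(0,\infty)$, and put $v_1=v_0+a_1^2$.

For every true model that contains the intercept, the scaled half-length tends to $z\sqrt{v_1}$. For the full model it tends to $z\sqrt{v_1+A^2}$.

Inequality (6) below, at $u=2/x$, shows that $\Psi(x)/x^2\to\infty$ as $|x|\to\infty$. The intercept therefore contributes $a_1^2+o(1)$ to (4), and
$$H\to H_\lambda=\inf_{t>0}\Big\{\lambda t+z\sqrt{v_1+g(t)}\Big\},\qquad g(t)=\inf_x\{(A-tx)^2+t^2\Psi(x)\}.$$
As $t\to0$, we have $g(t)\to A^2$, and $g(t)\le A^2-2Axt+O(t^2)$ for every fixed $x$. Consequently, for every $\lambda\in(0,\infty)$,
$$z\sqrt{v_1}<H_\lambda<z\sqrt{v_1+A^2}.$$
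The full model is thus always improvable, while no uniformly valid interval attains the length of the true model.

For instance, take $v_1=A=1$, $\tau=0.025$ and $\lambda=1/4$. The two extremes are $1.96$ and $2.77$. The sine bound on $\Psi$, at $t=0.8$ and $x=0.9$, already gives $H_\lambda\le2.30$.

Without the intercept, $g(b/\lambda)$ is the exact frontier for the normalized sum of sparse normal means, the functional studied by Collier et al. (2017).

## 6. Final remarks

Formula (5) says how much of the gain from dropping covariates survives when validity is required uniformly. It depends only on $\tau$, the bound $s$, and quantities that do not involve the survey variable.

The results have limits. The errors are Gaussian, the design has full rank, and $s$ must be supplied. The construction uses compactness, so it gives no convergence rate for the $o(1)$ terms. The constants are exact for the frontier and for equal-tailed intervals, whereas the minimax squared error is determined only within a factor of two. We do not know whether (A2) can be removed from Theorem 2.

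## Appendix A. Additional notation

For an entire function $F$ that is real on $\mathbb R^m$ and a positive definite matrix $\Omega$, put
$$\|F\|_\Omega^2=\sum_{k\ge0}\frac1{k!}\big\langle\nabla^kF(0),\Omega^{\otimes k}\nabla^kF(0)\big\rangle .$$
Let $\zeta\sim\mathcal N(0,\Omega)$. By the Hermite expansion, $\|F\|_\Omega<\infty$ if and only if $F(u)=\mathbb E\psi(u+\zeta)$ for some $\psi$ with $\mathbb E\psi(\zeta)^2<\infty$. This $\psi$ is unique, and $\mathbb E\psi(\zeta)^2=\|F\|_\Omega^2$. Its Hermite component of degree $k$ corresponds to the Taylor term of $F$ of degree $k$.

The norm increases with $\Omega$ in the positive semidefinite order, and $\|F(\rho\,\cdot)\|_\Omega=\|F\|_{\rho^2\Omega}$. The Cauchy–Schwarz inequality gives $|F(u)|\le\|F\|_\Omega\exp(\|\Omega^{-1/2}u\|^2/2)$ for complex $u$.

We call $F$ or $\psi$ *of order three* if its terms of degree at most two vanish. In that case
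$$|F(u)|\le C\|u\|^3\|F\|_\Omega\qquad(\|u\|\le1),\tag{6}$$
where $C$ depends only on $\|\Omega^{-1}\|_{op}$.

Let $v^\circ(b)\le v(b)$ be the value of (2) when only the constraints with $|a^\top u|\le s^{-2/3}$ are kept. We write $c=b/s$.

## Appendix B. Proofs of the main results

### B.1. Proof of Proposition 1

The feasible set is closed and convex in $L^2(\mathbb P_0)$, and contains the full least squares estimator. It is stable under $T\mapsto-T(-\,\cdot)$ and under conditioning on the sufficient statistic $X^\top Z$. The constraints are jointly convex in $(T,b)$. This proves all claims except (3).

If $T$ is feasible, then $\mathbb E_0(TG_\nu)=\int\mathbb E_uT\,d\nu\ge a^\top h_\nu-c|\nu|_0$. This gives "$\ge$" in (3).

Conversely, let $0\le w<\sqrt{v(b)}$. The ball of radius $w$ is weakly compact, so finitely many constraints already exclude it. Separation in finite dimension gives a finitely supported signed measure $\nu$ with $a^\top h_\nu-c|\nu|_0>w\|G_\nu\|$. Taking the odd part of $\nu$ preserves $h_\nu$ and increases neither $|\nu|_0$ nor $\|G_\nu\|$. ∎

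### B.2. Proof of Theorem 1

Let $\nu\ne0$ be as in (3), scaled so that $|\nu|_0=(1-s^{-1/8})s$. For $t\in[-1,1]$, let $\mathcal P_t$ be a Poisson process with intensity $|\nu|+t\nu$. Let $\theta_t$ be the sum of its points and $K_t$ the sum of their $\|\cdot\|_0$ values. Differentiating the Poisson probabilities, and using that $\nu$ has total mass zero, gives for bounded $f$
$$\frac d{dt}\mathbb Ef(\mathcal P_t)=\mathbb E\int f(\mathcal P_t+\delta_u)\,d\nu(u).\tag{7}$$

The variable $K_t$ has mean $|\nu|_0$, variance at most $2s^{3/2}$ and jumps at most $\sqrt s$. For large $s$, Bernstein's inequality gives
$$\mathbb P(K_t>s-\sqrt s)\le q_s:=\exp(-s^{1/4}/20).$$

Let $w^2=\sup_{\Theta_s}\mathbb V_\theta(T)$, which we may assume finite. Take $f$ to be the bias of $T$ at $\theta_t$ when $K_t\le s$, and zero otherwise. Then $|f|\le b$. On $\{K_t\le s-\sqrt s\}$, the inner integral in (7) equals
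$$\mathbb E_\xi\{T(X\theta_t+\xi)G_\nu(\xi)\}-a^\top h_\nu\le w\|G_\nu\|-a^\top h_\nu=:-D.$$
On the complement it is at most $bs$. If $D>0$, integrating (7) over $[-1,1]$ yields $(1-q_s)D\le b(1+sq_s)$.

In all cases, therefore, $D\le(1+\varepsilon_s)b|\nu|_0/s$ for a universal sequence $\varepsilon_s\to0$. This inequality is homogeneous in $\nu$, so (3) gives $w^2\ge v\{(1+\varepsilon_s)b\}$. ∎

### B.3. Proof of Theorem 2

We turn the minimizer for $v^\circ(b)$ into a sum of smooth functions of small blocks of covariates. Fix $0<\varepsilon<1/(6\kappa)$. Constants $C$ depend only on $\kappa$ and the range of $b$, while constants $C_*$ may also depend on $\varepsilon$. Statements hold for large $n$, given $\varepsilon$.

**Step 1: a working statistic.** By (A2), there is a symmetric $Q$ of bandwidth $r\ge1$ with $\varepsilon I\preceq\Sigma^\circ-Q\preceq3\varepsilon I$. Put $\Sigma_1=Q+E$ and $\Sigma_2=\Sigma^\circ-Q$. Then $Q$ and $\Sigma_1$ have eigenvalues in $[1/(2\kappa),\kappa]$, and $\Sigma_1\succeq(1-3\kappa\varepsilon)\Sigma$.

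We split the data by adding noise, as in Rasines and Young (2023). With an auxiliary standard normal vector $\xi'\in\mathbb R^p$, let
$$W_1=\Sigma_1\Sigma^{-1}X^\top Z+(\Sigma_1-\Sigma_1\Sigma^{-1}\Sigma_1)^{1/2}\xi',\qquad W_2=X^\top Z-W_1.$$
These vectors are independent, and $W_i\sim\mathcal N(\Sigma_i\theta,\Sigma_i)$.

Let $\widetilde\theta$ be $\Sigma_2^{-1}W_2$ hard-thresholded at $t_0=10\sqrt{\log p/\varepsilon}$, and let $\delta=\theta-\widetilde\theta$. Let $\mathcal E$ be the event $\|\Sigma_2^{-1}W_2-\theta\|_\infty\le t_0$. Then $\mathbb P(\mathcal E^c)\le2p^{-49}$ and $\mathbb E\|\delta\|^4\le C_*p^3$. On $\mathcal E$, the support of $\delta$ lies in that of $\theta$, and $\|\delta\|_\infty\le2t_0$.

With $R=Q^{-1}$, define
$$Y=\widetilde\theta+R(W_1-\Sigma_1\widetilde\theta)=\theta+\Delta+\zeta,\qquad\Delta=RE\delta,\qquad\zeta=R(W_1-\Sigma_1\theta).$$
The vector $\zeta$ is independent of $\Delta$. Its covariance $\Omega=R+RER$ has eigenvalues in $[1/C,C]$.

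Write $R=\sum_mR_m$, where $R_m$ keeps the $m$th diagonal. The Neumann series for $Q^{-1}$ gives $\|R_m\|_{op}\le C_*e^{-|m|/C_*}$. Each $R_m$ is a weighted shift. Hence all submatrices of $RE$ and $RER$ of size at most $s\times s$ have norm at most $C_*\gamma$.

**Step 2: localization.** We make three successive choices.

- $P$ is a polynomial, of degree $q$, within $\varepsilon/(2\kappa^2)$ of $x\mapsto1/x$ on $[1/(2\kappa),\kappa]$.
- $w>(2q+3)r$ is an integer with $\sum_{i\ge1}(\sum_{|m|\ge iw}\|R_m\|_{op})^3\le\varepsilon$.
- $L$ is an integer with $2rw/L\le\varepsilon^2$.

For a shift $t\in\{1,\dots,L\}$, let $D$ be the set of indices congruent modulo $L$ to one of $t+1,\dots,t+w$. Its complement $J$ splits into blocks $g$ of consecutive indices. We shall average over $t$, in the manner of Hochbaum and Maass (1985).

Define $\Pi:\mathbb R^J\to\mathbb R^p$ by
$$(\Pi u)_J=u,\qquad(\Pi u)_D=-P(Q_{DD})Q_{DJ}u,$$
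and let $\Pi_g$ be its restriction to block $g$. Then $\|u\|\le\|\Pi u\|\le C\|u\|$. Put $\varpi_j=w$ if $j\in J$ is within distance $r$ of $D$, and $\varpi_j=1$ otherwise. By bandedness,
$$\|\Pi u\|_0\le\varpi(u):=\sum_{j:u_j\ne0}\varpi_j,$$
and $\Gamma=\Pi^\top Q\Pi$ is block diagonal.

If $P(Q_{DD})$ were $Q_{DD}^{-1}$, then $\Gamma$ would be the Schur complement $(R_{JJ})^{-1}$. The range of that exact map is $Q$-orthogonal to $\mathbb R^D$, so the choice of $P$ gives $\Gamma\preceq(1+\varepsilon)(R_{JJ})^{-1}$. Invert, take diagonal blocks and use $\gamma\to0$ to obtain
$$\Omega_{gg}\preceq(1+2\varepsilon)(\Pi_g^\top\Sigma_1\Pi_g)^{-1}.\tag{8}$$

The minimizer for $v^\circ(b)$ has bias function $B^\circ(u)=-x^\top u+F^\circ(u)$, with $F^\circ$ odd and of order three. Moreover,
$$v^\circ(b)=(a-x)^\top\Sigma^{-1}(a-x)+\|F^\circ\|^2_{\Sigma^{-1}},$$
so $\|x\|\le C$. Let $\rho_1^2=1-3\kappa\varepsilon$ and $\rho^2=\rho_1^2/(1+2\varepsilon)$. Define
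$$B_g(u)=B^\circ(\rho\Pi_gu)=-(x^t_g)^\top u+F_g(u),\qquad x^t_g=\rho\Pi_g^\top x .$$
With $A_g=\|\Pi_g^\top a\|$, we have $\sum_gA_g^2\le C$ and
$$|B_g(u)|\le c\,\varpi(u)\quad\text{whenever }A_g\|u\|\le s^{-2/3}.\tag{9}$$

To bound the norms of the $F_g$, let $T_1(W_1)$ be the unbiased estimator of $F^\circ(\rho_1\theta)$. Its second moment at zero is at most $\|F^\circ\|^2_{\Sigma^{-1}}$. The statistic $\Pi_g^\top W_1$ is sufficient in the submodel $\theta=\Pi_gu$. Together with (8), this gives
$$\|F_g\|^2_{\Omega_{gg}}\le\mathbb E_0\{\mathbb E_0(T_1\mid\Pi_g^\top W_1)^2\}.$$
For $g\ne g'$, these statistics have cross-covariance $\Pi_g^\top E\Pi_{g'}$. Each such matrix has norm at most $C_*\gamma$, and their squared norms sum over $g'$ to at most $CL$. Lemma 1 therefore yields $\sum_g\|F_g\|^2_{\Omega_{gg}}\le\{1+o(1)\}\|F^\circ\|^2_{\Sigma^{-1}}$.

Extend $x^t$ by zero on $D$. Since $\|x^t-x\|\le C\varepsilon+C\|x_D\|$,
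$$\mathcal V_t:=(a-x^t)^\top\Sigma^{-1}(a-x^t)+\sum_g\|F_g\|^2_{\Omega_{gg}}\le v^\circ(b)+C\varepsilon+C\|x_D\|.\tag{10}$$
The average of $\|x_D\|$ over $t$ is at most $\|x\|\sqrt{w/L}\le C\varepsilon$.

**Step 3: regularization.** We replace each $B_g$ by a function
$$\widetilde B_g(u)=c\int\sin(\omega^\top u)\,dm_g(\omega)=-\widetilde x_g^\top u+\widetilde F_g(u),$$
with $\widetilde F_g$ of order three and $|\widetilde B_g|\le c\varpi$ everywhere. We omit the subscript $\Omega_{gg}$ from the norms. Let $M$ be a large constant, depending on $\varepsilon$.

*(a) Blocks with $\|x^t_g\|+\|F_g\|>Mc$ or $A_g>s^{-3/4}$.* Set $\widetilde B_g=0$. There are at most $C/(Mc)^2+Cs^{3/2}$ such blocks. Apply (6) and (9) to the vector in the direction of $x_g^t$ with length $\min(\sqrt\varepsilon,s^{-2/3}/A_g)$. This gives
$$\|x^t_g\|\le cLw(\varepsilon^{-1/2}+s^{2/3}A_g)+C\varepsilon\|F_g\|.$$
For $M$ large, the sum of $\|x_g^t\|^2$ over these blocks is at most $C\varepsilon^2$.

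*(b) Other blocks with $\|x^t_g\|\le\varepsilon c$.* Set $\widetilde B_g(u)=-c\sin\{(x_g^t)^\top u/c\}$. Then $\widetilde x_g=x_g^t$ and $\|\widetilde F_g\|\le C\varepsilon^2\|x^t_g\|$.

*(c) The remaining blocks.* There are at most $C/(\varepsilon c)^2$ of them, and (9) holds for $\|u\|\le s^{1/12}$. Lemma 2, applied to $B_g/c$, gives $\|\widetilde x_g-x^t_g\|\le\varepsilon^2c$ and $\|\widetilde F_g\|\le\|F_g\|+\varepsilon^2c$.

Extending $\widetilde x$ by zero on $D$, we obtain
$$(a-\widetilde x)^\top\Sigma_1^{-1}(a-\widetilde x)+\sum_g\|\widetilde F_g\|^2\le\mathcal V_t+C\varepsilon.\tag{11}$$

The unbiased estimator of $\widetilde F_g$ is
$$\psi_g(y)=c\int\big\{e^{\omega^\top\Omega_{gg}\omega/2}\sin(\omega^\top y)-\omega^\top y\big\}\,dm_g(\omega).$$
Let $\lambda_g$ equal $0$, $\|x_g^t\|$ and $c$ in cases (a), (b) and (c), respectively. Then $\lambda_g\le c$ and $\sum_g\lambda_g^2\le C_*$. The measures $m_g$ have total variation and support bounded by $C_*$, and
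$$\|\nabla\psi_g\|+\|\nabla^2\psi_g\|_{op}\le C_*\lambda_g,\qquad|\widetilde F_g(u)|\le C_*c\min(\|u\|,\|u\|^3).\tag{12}$$

**Step 4: the estimator and its bias.** Define
$$T^t=(a-\widetilde x)^\top\Sigma_1^{-1}W_1+\sum_g\psi_g(Y_g),\qquad T=\frac1L\sum_{t=1}^LT^t .$$
Then
$$\mathbb E(T^t\mid W_2)=a^\top\theta+\sum_g\widetilde B_g(\theta_g)+\mathrm{Rem},\qquad\mathrm{Rem}=\sum_g\{\widetilde F_g(\theta_g+\Delta_g)-\widetilde F_g(\theta_g)\}.$$

Let $k=\max(\|\theta\|_0,1)$. Call a block exceptional if $\theta_g\ne0$ or if it is among the $k$ blocks with the largest $\|\Delta_g\|$. On $\mathcal E$, Step 1 shows that $\|\Delta\|^2\le C_*k\log p$, and that $\Delta$ has norm at most $C_*\gamma\sqrt{k\log p}$ on any $k$ blocks. Consequently,
$$\sum_{\text{exceptional}}\|\Delta_g\|\le C_*\gamma k\sqrt{\log p},\qquad\max_{\text{other}}\|\Delta_g\|\le C_*\gamma\sqrt{\log p}.\tag{13}$$

Use the Lipschitz bound from (12) on the exceptional blocks and the cubic bound on the others. On $\mathcal E$, this gives
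$$|\mathrm{Rem}|\le C_*c\gamma k(\log p)^{3/2}=o(k/s).$$
Always $|\mathrm{Rem}|\le C_*c\sqrt p\|\delta\|$, so $\mathcal E^c$ contributes $o(1/s)$ in $L^2$.

Each $\varpi_j$ has average at most $1+\varepsilon$ over the shifts. Hence the bias of $T$ is at most $(b+C\varepsilon)\|\theta\|_0/s$ in absolute value. At $\theta=0$ it vanishes, because $T$ is odd in $(Z,\xi')$.

**Step 5: fluctuations.** Let
$$T_0^t=(a-\widetilde x)^\top\Sigma_1^{-1}(W_1-\Sigma_1\theta)+\sum_g\psi_g(\zeta_g),$$
and let $T_0$ be its average over $t$. This is a centered function of $(\xi,\xi')$ that does not involve $\theta$. By the Gaussian Poincaré inequality and (12),
$$\mathbb V(T^t-T_0^t\mid W_2)\le C_*\sum_g\lambda_g^2\min(1,\|\theta_g+\Delta_g\|^2).$$
The right side is bounded. On $\mathcal E$, by (13), it is at most $C_*(kc^2+\gamma^2\log p)=o(1)$. Thus $T-\mathbb E_\theta T=T_0+o_{L^2}(1)$, uniformly over $\Theta_s$.

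For each $g$, the choice of $w$ and the bound on $RER$ give $\sum_{g'\ne g}\|\Omega_{gg'}\|_{op}^3\le C\varepsilon+C_*\gamma$. The linear part of $T_0^t$ is orthogonal to the rest. Lemma 1 and (11) then give $\mathbb V(T_0^t)\le\mathcal V_t+C\varepsilon$. By (10) and convexity of the variance,
$$\mathbb V(T_0)\le v^\circ(b)+C\varepsilon .$$

We now use Theorem 2.2 of Chatterjee (2009). For a $C^2$ function $f$ of a standard normal vector, it bounds the total variation distance to the normal law with the same mean and variance by
$$2\sqrt5\,(\mathbb E\|\nabla f\|^4)^{1/4}(\mathbb E\|\nabla^2f\|_{op}^4)^{1/4}/\mathbb V(f).$$
By (12), $\Xi=T_0+\sqrt{v_0}\,\xi_0$ has gradient at most $C_*$ and Hessian at most $C_*c\to0$ in norm. Its variance is at least $1/\kappa$, so the distance tends to zero.

**Step 6: conclusion.** Let $\varepsilon\to0$ sufficiently slowly, and put $\overline T=\mathbb E(T\mid Z)$. It has the same bias as $T$, so
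$$v\{b+o(1)\}\le\mathbb E_0\overline T^2\le\mathbb E_0T^2\le v^\circ(b)+o(1)\le v(b)+o(1).$$
Being bounded and convex, $v$ is uniformly Lipschitz away from zero. All these quantities therefore agree up to $o(1)$. In particular,
$$v^\circ(b)=v(b)+o(1).\tag{14}$$
It also follows that $T_0-\mathbb E(T_0\mid\xi)\to0$ in $L^2$, a statement free of $\theta$. Hence $\overline T$ has the same uniform expansion as $T$. We define $\widehat\mu_b$ from $\overline T$. ∎

### B.4. Proof of Theorem 3

Let $\overline v$ be the infimum in (4).

Let $B$ be the bias function of the minimizer in (2), and let $\rho=\min_j\Sigma_{jj}^{-1/2}$, which tends to 1. Each function $u\mapsto-B(\rho ue_j)/c$ is admissible in the definition of $\Psi$. Apply Lemma 1 to the statistics $(X^\top Z)_j$, as in Step 2. It gives $\overline v\le v(b)+o(1)$.

Conversely, take a near-minimizer $x$ in (4), and functions $B^j$ nearly attaining $\Psi(x_j)$. In Appendix B.3, use $Q=(1-2\varepsilon)I$, $D=\emptyset$, singleton blocks, $\varpi_j=1$ and $A_j=0$. Put $B_j(u)=-cB^j(\rho u)$, where $\rho=1-C\varepsilon$ satisfies $\rho^2\Omega_{jj}\le1$.

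Then (9) holds, and (10) holds with $\overline v$ in place of $v^\circ(b)$. Steps 3–5 produce an estimator feasible for $v(b+C\varepsilon)$, with second moment at zero at most $\overline v+C\varepsilon$. Thus $v(b)\le\overline v+o(1)$. ∎

### B.5. Proof of Theorem 4

**(i)** Restricting (5) to $b\ge b_0$ costs at most $b_0$, and near-minimizers are bounded. By Theorem 2, each tail probability is at most $\tau+o(1)$. Let $b_0\to0$ slowly.

**(ii)** Suppose that $\ell_n\le H-\Delta_0$ along a subsequence, with $\Delta_0>0$.

*A least favorable direction.* For $y\ge0$, let
$$m(y)=\sup\{a^\top h_\nu+h_0\sqrt{v_0}:\ |\nu|_0\le ys,\ \|G_\nu\|^2+h_0^2\le z^2\},$$
where $\nu$ is supported on the constraint vectors of $v^\circ$. By Proposition 1,
$$\sup_y\{m(y)-by\}=z\sqrt{v_0+v^\circ(b)}.$$
The function $m$ is bounded, concave and nondecreasing. It has a bounded supergradient $b^*\ge0$ at $y=1$, so $m(1)=b^*+z\sqrt{v_0+v^\circ(b^*)}$.

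Fix $\eta>0$, and put $b=b^*+\eta$ and $\varsigma^2=v_0+v(b)$. By monotonicity and (14), some $(\nu,h_0)$ feasible for $m(1)$ satisfies
$$a^\top h_\nu+h_0\sqrt{v_0}\ge b+z\varsigma-2\eta-o(1)\ge H-2\eta-o(1).\tag{15}$$

*Its score is nearly normal.* Let $G=G_\nu+h_0\xi_0$, and let $\Lambda$ be the error (1) of $\widehat\mu_b$ at $\theta=0$. The bias bound of Theorem 2 and (15) give
$$\mathbb E(\Lambda G)\ge a^\top h_\nu+h_0\sqrt{v_0}-b-o(1)\ge z\varsigma-2\eta-o(1).$$
Also $\mathbb EG^2\le z^2$ and $\mathbb E\Lambda^2=\varsigma^2+o(1)$. Hence $\mathbb E(G-z\Lambda/\varsigma)^2\le C\eta+o(1)$. By Theorem 2, $G$ can be coupled to a $\mathcal N(0,z^2)$ variable at $L^1$ distance at most $C\sqrt\eta+o(1)$. Here $C$ does not depend on $\eta$.

*A testing problem.* Multiply $(\nu,h_0)$, and hence $G$, by $1-\varepsilon$. Define $\theta_t$ as in Appendix B.2, and put
$$Z_0=th_0+\xi_0,\qquad\vartheta_t=a^\top\theta_t+th_0\sqrt{v_0}.$$
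Chebyshev's inequality gives $\mathbb P(\theta_t\in\Theta_s)\to1$. Moreover, $\vartheta_t$ has mean $t(a^\top h_\nu+h_0\sqrt{v_0})$ and variance at most $2s\cdot s^{-4/3}\to0$. For small $\varepsilon$ and $\eta$, (15) shows that $\vartheta_1>\ell_n$ and $\vartheta_{-1}<-\ell_n$ with probability tending to one.

Let $T_\pm$ be the statistics corresponding to $\widehat\mu_\pm$. By (1), the interval $[T_-,T_+]+\sqrt{v_0}Z_0$ has the same tail errors for $\vartheta_t$ as the original interval has for $\widehat\mu_\pi$. Let $\chi$ indicate that its midpoint is positive, and set
$$q(t)=\mathbb E\chi(X\theta_t+\xi,th_0+\xi_0).$$
Validity and the length bound imply $q(-1)\le\tau+o(1)$ and $q(1)\ge1-\tau-o(1)$.

By (7) and the Gaussian shift formula, $q'(t)=\mathbb E(\chi G)$. With $\phi$ the standard normal density, the coupling and the Neyman–Pearson lemma give
$$q'(t)\le(1-\varepsilon)z\,\phi[\Phi^{-1}\{q(t)\}]+C\sqrt\eta+o(1).$$
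While $q\in[\tau,1-\tau]$, the derivative of $\Phi^{-1}(q)$ is thus at most $(1-\varepsilon)z+\{C\sqrt\eta+o(1)\}/\phi(z)$. But $\Phi^{-1}(q)$ must increase by $2z-o(1)$ within this range, in time at most 2. This is impossible once $\eta$ is small relative to $\varepsilon^2$. ∎

### B.6. Proof of Proposition 2

The least squares residuals provide $n_r-p$ independent $\mathcal N(0,\sigma^2)$ contrasts, independent of $X^\top Z$. Use $p$ of them in place of $\sigma\xi'$, and let $\widehat\sigma^2$ be the mean square of the others. Compute the statistic $T$ of Step 4 in units of $\widehat\sigma$.

Conditionally on $\widehat\sigma$, the only change is that the noise is multiplied by $\varrho=\sigma/\widehat\sigma=1+O_{\mathbb P}(n_r^{-1/2})$. This changes the mean of $\psi_g$ at $u$ by at most $C_*|\varrho-1|\min(c,\lambda_g\|u\|)$. On $\mathcal E$, whose probability still tends to one, the total change is at most
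$$C_*|\varrho-1|(cs+\|\Delta\|)=O_{\mathbb P}\big(\sqrt{s\log p/n_r}\big)=o_{\mathbb P}(1).$$
By (12) and the Poincaré inequality, $T_0$ changes by at most $C_*|\varrho-1|$ in $L^2$. The expansion of Theorem 2 therefore holds with a uniformly $o_{\mathbb P}(1)$ remainder, which suffices for Theorem 4(i). ∎

## Appendix C. Technical lemmas

**Lemma 1.** *Let $(Y_g)$ be linear functions of a centered Gaussian vector. Let $\varrho_{gg'}$ be the largest canonical correlation between $Y_g$ and $Y_{g'}$, and let $\chi=\max_g\sum_{g'\ne g}\varrho_{gg'}^3$. If the $\psi_g$ and $T$ are square integrable and of order three, then*
$$\mathbb E\Big\{\sum_g\psi_g(Y_g)\Big\}^2\le(1+\chi)\sum_g\mathbb E\psi_g^2,\qquad\sum_g\mathbb E\{\mathbb E(T\mid Y_g)^2\}\le(1+\chi)\mathbb ET^2 .$$

*Proof.* Hermite expansion in canonical coordinates gives $|\mathbb E\psi_g\psi_{g'}|\le\varrho_{gg'}^3(\mathbb E\psi_g^2\,\mathbb E\psi_{g'}^2)^{1/2}$. Summing proves the first inequality. For the second, take $\psi_g=\mathbb E(T\mid Y_g)$, which is of order three. Then $\sum_g\mathbb E\psi_g^2=\mathbb E(T\sum_g\psi_g)$, and the Cauchy–Schwarz inequality concludes. ∎

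**Lemma 2.** *Given $L,w,M,C_0$ and $\eta>0$, there is a finite $A$ with the following property. Let $m\le L$, let $\Omega$ have eigenvalues in $[1/C_0,C_0]$, and let $\varpi(u)=\sum_{u_j\ne0}\varpi_j$ on $\mathbb R^m$, with $\varpi_j\in\{1,w\}$. Let $B$ be odd, with $\|B\|_\Omega\le M$ and $|B(u)|\le\varpi(u)$ for $\|u\|\le A$.*

*Then there is a signed measure $\widetilde m$, of total variation at most $A$ and supported in the ball of radius $A$, such that $\widetilde B(u)=\int\sin(\omega^\top u)\,d\widetilde m(\omega)$ satisfies*
$$|\widetilde B|\le\varpi\text{ on }\mathbb R^m,\qquad\|\nabla\widetilde B(0)-\nabla B(0)\|\le\eta,\qquad\|\widetilde F\|_\Omega\le\|F\|_\Omega+\eta,$$
*where $F$ and $\widetilde F$ are the nonlinear parts of $B$ and $\widetilde B$.*

*Proof.* Let $\mathcal S$ be the space of real odd functions whose Fourier transform is smooth and compactly supported. For $B\in\mathcal S$, the unbiased estimator $\psi_B$ lies in $\mathcal S$, and $B\mapsto\psi_B$ is a bijection of $\mathcal S$. Expectations below are under $\mathcal N(0,\Omega)$. For a finite signed measure $\nu$, let
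$$g_\nu(y)=\int\exp(u^\top\Omega^{-1}y-u^\top\Omega^{-1}u/2)\,d\nu(u).$$

*(a) A pairing identity.* We claim that if $B$ is bounded on $\mathbb R^m$, $\|B\|_\Omega<\infty$ and $g_\nu\in L^2$, then
$$\mathbb E(\psi_Bg_\nu)=\int B\,d\nu.\tag{16}$$
By a linear change of variables, take $\Omega=I$. For $\rho<1$, let $\nu_\rho$ be the image of $e^{-(1-\rho^2)\|u\|^2/2}\nu$ under $u\mapsto\rho u$. Then $g_{\nu_\rho}(y)=g_\nu(\rho y)$. These dilations have norm at most $\rho^{-m/2}$ on $L^2$, so $g_{\nu_\rho}\to g_\nu$ in $L^2$ as $\rho\to1$. Also $\int B\,d\nu_\rho\to\int B\,d\nu$. We may therefore assume that $\int e^{\alpha\|u\|^2}d|\nu|<\infty$ for some $\alpha>0$.

Let $B_k$ be the Taylor term of degree $k$. By Fubini's theorem, $\int B_k\,d\nu=\mathbb E(\psi_{B_k}g_\nu)$. These numbers are absolutely summable, with sum $\mathbb E(\psi_Bg_\nu)$. For $t$ near zero, dominated convergence gives
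$$f(t):=\int B(tu)\,d\nu(u)=\sum_kt^k\int B_k\,d\nu.$$

The entire function $t\mapsto B(tu)$ is bounded on the real line, uniformly in $u$. On $|t|\le2$ it is at most $\|B\|_Ie^{2\|u\|^2}$. Apply the two-constants theorem in the upper and lower half-discs. It gives $|B(tu)|\le Ce^{2\mathfrak h(t)\|u\|^2}$, where $\mathfrak h(t)$ is the harmonic measure of the arc.

Since $\mathfrak h(t)\to0$ as $t$ approaches $[0,1]$, the function $f$ is holomorphic near $[0,1]$. By the identity theorem, the series represents $f$ on $[0,1)$. Letting $t\to1$ proves (16).

*(b) Density.* Let $\mathcal K=\{B\in\mathcal S:|B|\le\varpi\}$. We claim that every odd $B^*$ with $\|B^*\|_\Omega<\infty$ and $|B^*|\le\varpi$ is in the $\|\cdot\|_\Omega$-closure of $\mathcal K$. Otherwise, some odd $g\in L^2$ satisfies
$$\mathbb E(g\psi_B)\le1<\mathbb E(g\psi_{B^*})\qquad(B\in\mathcal K).$$

The norm $\sup_{u\ne0}|B(u)|/\varpi(u)$ is the maximum, over nonempty index sets $J$, of $\sup_{\mathbb R^J}|B|/\sum_{j\in J}\varpi_j$. The Hahn–Banach and Riesz theorems on $\bigoplus_JC_0(\mathbb R^J)$ therefore give a finite signed measure $\nu$ with $\int\varpi\,d|\nu|\le1$ and $\mathbb E(g\psi_B)=\int B\,d\nu$ on $\mathcal S$. We may take $\nu$ odd.

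Functions in $\mathcal S$ are bounded, so Fubini's theorem gives $\mathbb E\{(g-g_\nu)\psi\}=0$ for all $\psi\in\mathcal S$. By uniqueness of Fourier transforms, $g=g_\nu$. Now (16) gives $\mathbb E(g\psi_{B^*})=\int B^*d\nu\le1$, a contradiction.

*(c) Uniformity.* If the lemma failed, there would be counterexamples $(B_i,\Omega_i)$ for $A=i\to\infty$. Along a subsequence, $m$ and $\varpi$ are fixed and $\Omega_i\to\Omega$. By Montel's theorem, we may also assume that $B_i\to B^*$ locally uniformly on $\mathbb C^m$.

Then $|B^*|\le\varpi$ everywhere and $\nabla B_i(0)\to\nabla B^*(0)$. Fatou's lemma gives $\|F^*\|_\Omega\le\liminf_i\|F_i\|_{\Omega_i}$. By (b), choose $\widetilde B\in\mathcal K$ sufficiently close to $B^*$. Its Fourier transform has compact support, so $\|\widetilde F\|_{\Omega_i}\to\|\widetilde F\|_\Omega$. This single $\widetilde B$ satisfies the conclusion for all large $i$, a contradiction. ∎
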